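\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{HiPPO-LegS Discretizations Beyond Riemann Integrability:\\ A Sharp $\log\log$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HiPPO-LegS ODE makes sense for Lebesgue integrable inputs, but its discretizations are known to converge only for Riemann integrable ones. We ask what happens in between, at almost every terminal time. We first show that no choice of mesh sizes works for all bounded inputs: the exact memory can stay close to zero while the computed memory approaches every state that an input with values in $[0,1]$ could produce. We then determine how much regularity restores convergence. Under mesh halving, the condition $\int|\hat f(\xi)|^2W(|\xi|)\,d\xi<\infty$ with nondecreasing $W$ guarantees almost everywhere convergence if and only if $W(\xi)\gtrsim\log\log\xi$. Necessity is elementary. Sufficiency uses the recently announced zero-free half-plane of the Riemann zeta function, and without that result we obtain the weight $(\log\xi)^{2/3}$. If every mesh size is used, no power of $\log\xi$ is enough.
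\end{abstract}

\section{Introduction}

The HiPPO framework \cite{hippo} compresses the history of a signal into the state of a linear ODE, and it supplies the initialization of deep state space models such as S4 \cite{s4}. Its best known instance is the LegS ODE
\begin{equation}\label{eq:legs}
c'(t)=-\frac1tAc(t)+\frac1tBf(t),
\end{equation}
whose state $c(T)\in\R^N$ lists the first $N$ Legendre coefficients of the input $f$ on $[0,T]$.

Park, Suh, Hong and Ryu \cite{park} proved two basic results about this equation. It is well-posed for every \emph{Lebesgue} integrable $f$ with a Lebesgue point at $0$, and five standard discretizations converge to its solution for every \emph{Riemann} integrable $f$. The inputs between these two classes include all unbounded ones, and all those whose discontinuities have positive measure.

At one prescribed terminal time $T$, nothing can be said about such inputs. The schemes read $f$ only at rational multiples of $T$, and these values can be changed without affecting the ODE. However, this obstruction concerns only a null set of terminal times, and a memory unit is meant to be read at any time. We therefore ask: \emph{for which inputs, and which ways of refining the mesh, do the discretizations converge at almost every terminal time?}

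The answer turns out to depend on the multiplicative structure of the integers. Changing $T$ dilates the mesh $\{lT/n\}$, and a dilation acts on the input $t^{-i\tau}$ only through its phase. So whenever the numbers $l^{-i\tau}$ fail to cancel, a scheme misreads this input at all terminal times at once.

\paragraph{Contributions.}
Our results hold for all five schemes and every dimension $N$. (i) The schemes converge in mean for every integrable input, but no sequence of mesh sizes gives almost everywhere convergence for all indicator functions (Theorem~\ref{thm:sweep}). (ii) For a class of refinement sequences with counting function $D$, the exact regularity threshold is the Fourier weight $D(\log\xi)$. For mesh halving this is $\log\log\xi$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:dyadic}). (iii) Polynomial refinement requires much more regularity (Theorem~\ref{thm:poly}). The divergence results use only classical facts. The sharp convergence results use a zero-free half-plane of $\zeta$, and we mark each place where it enters.

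\subsection{Related works}

\paragraph{Discretization of HiPPO.}
The schemes we study come from \cite{hippo,park}. We rely on the observation in \cite{park} that they are quadrature rules. Later work compares discrete sequence models with their continuous-time limits \cite{yu} and constructs memories directly in discrete time \cite{zhou}. We know of no convergence result for the LegS schemes outside the Riemann integrable class.

\paragraph{Riemann sums of Lebesgue integrable functions.}
The classical theory concerns the \emph{translated} sums $\frac1n\sum_lf(x+l/n)$ of a periodic function. Jessen \cite{jessen} proved that they converge almost everywhere along $n=2^k$ for every integrable $f$. Along the full sequence they can diverge for bounded $f$ \cite{rudin}, and they have the strong sweeping out property \cite{akcoglu}. For $N=1$, our problem concerns the \emph{dilated} sums $\frac1n\sum_lf(lT/n)$, and Theorem~\ref{thm:sweep} shows that Jessen's theorem has no counterpart along any sequence. To our knowledge, our theorems are new even for these scalar sums.

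\paragraph{Khinchin's problem.}
The averages $\frac1n\sum_{l\le n}f(lx)$ of a periodic function can also diverge for bounded $f$ \cite{marstrand,quas}. Koksma \cite{koksma} showed that the weight $\log\log k$ on the Fourier coefficients ensures convergence, and Berkes and Weber \cite{berkes} studied the optimality of his criterion. Despite the common weight, the two problems behave differently. Koksma's criterion applies to the full sequence, where in our problem every power of $\log\xi$ fails. We borrow three tools from this area: nearly invariant sets of integers \cite{marstrand,quas}, covering by random translates \cite{stein}, and Baire category \cite{deljunco}.

\paragraph{Zeta sums.}
The connection between dilated sums and $\zeta$ goes back to M\"untz's formula \cite[\S2.11]{titchmarsh}. Under the generalized Riemann hypothesis, Granville and Soundararajan \cite{gs} showed that character sums of length $y$ and modulus $q$ cancel once $\log y/\log\log q\to\infty$. Lemma~\ref{lem:zeta} collects estimates of this familiar kind, and we prove them in the form we need.

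\section{Problem setting and preliminaries}

In \eqref{eq:legs}, $B_j=\sqrt{2j-1}$, and $A$ is lower triangular with $A_{jj}=j$ and $A_{ij}=B_iB_j$ for $i>j$. Write $B=\sum_{j=1}^Nb_j$ with $Ab_j=jb_j$. By \cite[Theorem~1 and Corollary~1]{park}, if $f$ is integrable and has a Lebesgue point at $0$, the solution is
\begin{equation}\label{eq:exact}
c[f](T)=\int_0^1\varphi(x)f(xT)\,dx,\qquad
\varphi(x)=\sum_{j=1}^Nx^{j-1}b_j=\big(\sqrt{2j-1}\,P_{j-1}(2x-1)\big)_{j=1}^N,
\end{equation}
where $P_j$ is the Legendre polynomial. We use \eqref{eq:exact} to define $c[f]$ for every integrable $f$. Since the problem is invariant under rescaling time, we take $T\in(0,1]$. Constants may depend on $N$, on the refinement sequence, and on fixed exponents. We write $|\cdot|$ for both cardinality and Lebesgue measure.

Note that $f$ has a Lebesgue point at $0$ if $f(0)=0$ and $\int_0^1|f|\,dt/t<\infty$, because $\frac1\varepsilon\int_0^\varepsilon|f|\,dt\le\int_0^\varepsilon|f|\,dt/t$.

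\paragraph{Numerical discretization methods.}
Let $f^k=f(kT/n)$ and $c^0=f(0)A^{-1}B$. For $k\ge1$, the five schemes are
\begin{align*}
\text{forward Euler:}\quad&c^{k+1}=(I-\tfrac Ak)c^k+\tfrac1kBf^k,\qquad c^1=c^0,\\
\text{backward Euler:}\quad&(I+\tfrac Ak)c^k=c^{k-1}+\tfrac1kBf^k,\\
\text{bilinear:}\quad&(I+\tfrac A{2k})c^k=(I-\tfrac A{2k-2})c^{k-1}+\tfrac1{2k-2}Bf^{k-1}+\tfrac1{2k}Bf^k,\\
\text{approximate bilinear:}\quad&(I+\tfrac A{2k})c^k=(I-\tfrac A{2k})c^{k-1}+\tfrac1kBf^k,\\
\text{zero-order hold:}\quad&c^k=(\tfrac{k-1}k)^Ac^{k-1}+\big(I-(\tfrac{k-1}k)^A\big)A^{-1}Bf^{k-1}.
\end{align*}
Terms with a zero denominator are dropped, and $0^A=0$. We fix one scheme and write $c^n[f](T)$ for its output after $n$ steps of size $T/n$. The next lemma is essentially contained in \cite{park}. We include a short derivation.

\begin{lemma}[Quadrature weights]\label{lem:weights}
We have $c^n[f](T)=\frac1n\sum_{l=0}^n\alpha_l^{(n)}f(lT/n)$, where $\|\alpha_l^{(n)}\|\le C$ for all $l$ and
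\[
\|\alpha_l^{(n)}-\varphi(l/n)\|\le C/n\qquad\text{for }0<l<n.
\]
The first component of $\alpha_l^{(n)}$ is nonnegative, and it is at least $1/2$ for $0<l<n$.
\end{lemma}

\begin{proof}
Let $u^k$ be the coefficient of $b_j$ in $c^k$, so that $u^0=f^0/j$, and let $(x)_m=x(x+1)\cdots(x+m-1)$. Four of the schemes can be written as $q(k)u^k-q(k-1)u^{k-1}=s(l)f^l$, as follows.
\[
\begin{array}{l|ccc}
&q(k)&s(l)&l\\\hline
\text{forward Euler }(k\ge2)&(k-j)_j&(l-j+1)_{j-1}&k-1\\
\text{backward Euler}&(k+1)_j&(l+1)_{j-1}&k\\
\text{approximate bilinear}&(k+1-j/2)_j&(l+1-j/2)_{j-1}&k\\
\text{zero-order hold}&k^j&((l+1)^j-l^j)/j&k-1
\end{array}
\]
The polynomials $q$ and $s$ are monic of degrees $j$ and $j-1$, so $ns(l)/q(n)=(l/n)^{j-1}+O(1/n)$ uniformly in $0\le l\le n$ as $n\to\infty$. Summing over $k$ gives the two bounds. If $y^k$ is the approximate bilinear iterate, substitution shows that $(y^{k-1}+y^k)/2$ is the bilinear iterate for $k\ge1$, which handles the fifth scheme. Finally, the first component of $c^k$ obeys the recurrence with $j=1$, for which $s=1$ and $k-1\le q(k)\le k+1$.
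\end{proof}

For a step function $v$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:step}
\sup_{0<T\le1}\|c^n[v](T)-c[v](T)\|\le C_v/n.
\end{equation}
The value $f(0)$ contributes only $O(1/n)$ to $c^n[f]$. Also, for almost every $T$, no node $lT/n$ with $l\ge1$ lies in a given null set. Hence convergence for almost every $T$ depends only on the class of $f$ modulo null sets.

\paragraph{Refinement sequences.}
A \emph{refinement sequence} is an infinite set $\cN$ of positive integers, and its counting function is $D(x)=1+|\cN\cap[1,x]|$. We call $\cN$ \emph{regular} if $D(x^2)\le C_0D(x)$ for some $C_0$ and all $x\ge2$.

For a set $\cP$ of primes, the \emph{$\cP$-part} of an integer is its largest divisor composed of primes in $\cP$. We say that $\cP$ \emph{separates} a set of integers if their $\cP$-parts are distinct. We call $\cN$ \emph{separable} if it is separated by a set $\cP$ with $\sum_{p\in\cP}1/p<\infty$. Every geometric sequence $\{n_0b^k\}$ with integer ratio $b\ge2$ is regular and separable.

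\paragraph{Fourier weights.}
A \emph{weight} is a nondecreasing function $W\colon[0,\infty)\to[1,\infty)$. Logarithmic expressions such as $\log\log\xi$ are used for $\xi\ge16$ and extended by a constant to $[0,16]$. Let $\cH_W$ be the space of $f\in L^2(\R)$ with
\[
\|f\|_W^2=\int_\R|\hat f(\xi)|^2W(|\xi|)\,d\xi<\infty,\qquad \hat f(\xi)=\int_\R f(t)e^{-i\xi t}\,dt.
\]
We call $W$ a \emph{convergence weight} for $\cN$ if, for every $f\in\cH_W$, we have $c^n[f](T)\to c[f](T)$ along $\cN$ for almost every $T$. We call $W$ a \emph{divergence weight} if some $f\in\cH_W$ with a Lebesgue point at $0$ has $\sup_{n\in\cN}\|c^n[f](T)\|=\infty$ for almost every $T$.

\paragraph{A zero-free half-plane.}
Some of our results use the statement that, for some $\theta\in[1/2,1)$,
\begin{equation}\label{eq:Z}
\zeta(s)\ne0\qquad\text{whenever }\operatorname{Re}s>\theta.\tag{Z}
\end{equation}
This is the quasi-Riemann hypothesis. A proof with $\theta=7/8$ is given in the recent preprint \cite{openai}. We have not checked that proof, so we list \eqref{eq:Z} as an assumption wherever it is used.

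\section{No refinement sequence works for all bounded $f$}

In this section, we show that well-posedness of the ODE does not imply almost everywhere convergence, however the mesh is refined. Let
\[
\cK=\Big\{\int_0^1\varphi(x)v(x)\,dx\;:\;v\colon[0,1]\to[0,1]\text{ measurable}\Big\}
\]
be the compact set of all exact states of inputs with values in $[0,1]$.

\begin{theorem}[Divergence along every refinement sequence]\label{thm:sweep}
\leavevmode
\begin{enumerate}
\item[(i)] For every integrable $f$, we have $\int_0^1\|c^n[f](T)-c[f](T)\|\,T\,dT\to0$ as $n\to\infty$.
\item[(ii)] For every refinement sequence $\cN$ and every $\varepsilon>0$, there is a measurable $f\colon[0,1]\to\{0,1\}$ with a Lebesgue point at $0$ such that $\|c[f](T)\|\le\varepsilon$ for all $T$, while for almost every $T$ the set of cluster points of $(c^n[f](T))_{n\in\cN}$ is $\cK$.
\end{enumerate}
\end{theorem}

To prove (ii), we build a small set that, for most $T$, contains most nodes of some mesh on $[0,T]$. We first do this in the integers, where $G$ plays the role of the terminal times and $F$ that of the small set.

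\begin{lemma}\label{lem:box}
Let $y\ge2$ be an integer, let $\cP$ separate $n_1,\dots,n_K\le y$, and let $U$ be a finite nonempty set of positive integers. There are finite nonempty sets $F,G$ of positive integers with
\[
\max G\le\exp(y^4),\qquad |F|/|G|\le3|U|/K,
\]
and the following property. For each $r\in G$ there is $k$ such that $lr/n_k\in F$ for every $1\le l\le n_k$ whose $\cP$-part lies in $U$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of primes $p\le y$ outside $\cP$, and let $\cB(m)=\{\prod_{p\in Q}p^{e_p}:0\le e_p<m\}$. Set
\[
G=\bigcup_{k=1}^Kn_k\cB(y^2),\qquad F=U\cdot\cB(y^2+y).
\]
The union is disjoint because the $\cP$-parts of the $n_k$ differ. Since $|Q|<y$, we get $|F|/|G|\le(1+1/y)^y|U|/K$ and $\max G\le y^{y^3}$. If $r=n_kb$ with $b\in\cB(y^2)$, then $lr/n_k=lb$. This lies in $F$, since all exponents in the factorization of $l$ are less than $y$.
\end{proof}

The next lemma transfers such a pair of sets to the time axis.

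\begin{lemma}\label{lem:trap}
Let $F,G$ be finite nonempty sets of positive integers, let $H\ge\max G$, and let $0<\delta\le1/4$. There are a function $g\colon\R\to[0,1]$ vanishing outside $[\delta^2/2,2]$ and a set $\Gamma\subset[\delta,1]$ with $|\Gamma|\ge1-2\delta$ such that:
\begin{enumerate}
\item[(a)] $g$ is $C_\delta H$-Lipschitz, and $|\{g>0\}|\le C_\delta|F|/|G|$;
\item[(b)] for each $T\in\Gamma$ there is $r\in G$ such that $g(lT/n)=1$ whenever $\delta\le l/n\le1$ and $lr/n\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a Poisson point process on $\R$ with intensity $\rho=H\log(3/\delta)/|G|$. Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[\delta^2,1]$ and vanishes outside $[\delta^2/2,2]$. Define
\begin{align*}
g(t)&=\chi(t)\min\big\{1,\big(2-2H\dist(\log t,X+\log F)\big)_+\big\},\\
\Gamma&=\big\{T\in[\delta,1]:\dist(\log T,X+\log G)<\tfrac1{2H}\big\}.
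\end{align*}
The Lipschitz bound is immediate. If $\log T$ is within $\frac1{2H}$ of $x+\log r$, then $\log(lT/n)$ is within $\frac1{2H}$ of $x+\log(lr/n)$, which gives (b).

The points of $\log G$ are at least $1/H$ apart. So each $T\in[\delta,1]$ lies outside $\Gamma$ with probability $\exp(-\rho|G|/H)=\delta/3$. Each $t$ has $g(t)>0$ with probability at most $2\rho|F|/H=2\log(3/\delta)|F|/|G|$. By Fubini's theorem and Markov's inequality, there is a realization for which neither $|[\delta,1]\setminus\Gamma|$ nor $|\{g>0\}|$ exceeds three times its mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
(i) We may assume $f(0)=0$. Since $x\sum_{l\ge x}l^{-2}\le2$ for $x>0$,
\[
\int_0^1\frac1n\sum_{l=1}^n|f(lT/n)|\,T\,dT=\int_0^1|f(t)|\sum_{nt\le l\le n}\frac{nt}{l^2}\,dt\le2\|f\|_{L^1}.
\]
Thus $c^n$ and $c$ are uniformly bounded from $L^1(dt)$ to $L^1(T\,dT)$. The claim follows from \eqref{eq:step} and the density of step functions.

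(ii) We first claim that, given $\delta>0$ and $m$, there are pairs $F,G$ with $|F|/|G|$ arbitrarily small and with this property: each $r\in G$ has an $n\in\cN$, $n\ge m$, such that $lr/n\in F$ for all but at most $\delta n$ of the integers $1\le l\le n$. We apply Lemma~\ref{lem:box} with $K$ large, in one of two ways.

Suppose that infinitely many primes divide members of $\cN$. Choose $n_k\in\cN$ and primes $p_k\mid n_k$ with $p_1>\max\{m,K/\delta\}$ and $p_k>n_{k-1}$. Then $\cP=\{p_1,\dots,p_K\}$ separates the $n_k$, and $\sum_k1/p_k\le\delta$, so we can take $U=\{1\}$.

Otherwise, some prime $p$ occurs in $\cN$ with unbounded exponent. Choose $n_k\ge m$ in $\cN$ with distinct exponents of $p$. Take $\cP=\{p\}$ and $U=\{1,p,\dots,p^{J-1}\}$, where $p^{-J}\le\delta$. In both cases $|U|$ is independent of $K$, which proves the claim.

Now let $\mathcal X$ be the complete metric space of $\{0,1\}$-valued functions in $L^1((0,1],dt/t)$, extended by $f(0)=0$. Let $\mathcal V$ be the countable family of indicators of finite unions of intervals with rational endpoints in $(0,1]$. For $v\in\mathcal V$ and $i\ge1$, set
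\[
\Gamma_{v,i}(f)=\big\{T:\|c^n[f](T)-c[v](T)\|<1/i\text{ for some }n\in\cN,\ n\ge i\big\},
\]
and let $\mathcal U_{v,i}=\{f\in\mathcal X:|\Gamma_{v,i}(f)|>1-1/i\}$.

The set $\mathcal U_{v,i}$ is open. Indeed, a convergent sequence in $\mathcal X$ has a subsequence that converges almost everywhere. For almost every $T$, this subsequence converges at every node of every mesh. By Fatou's lemma, $f\mapsto|\Gamma_{v,i}(f)|$ is therefore lower semicontinuous.

The set $\mathcal U_{v,i}$ is also dense. Given $f\in\mathcal X$, apply Lemma~\ref{lem:trap} to a pair from the claim. Let $f_*$ equal $v$ on $\{g>0\}$ and $f$ elsewhere. For each $T\in\Gamma$ there is $n\in\cN$, $n\ge m$, such that $f_*$ and $v$ differ at no more than $2\delta n$ nodes. By Lemma~\ref{lem:weights} and \eqref{eq:step},
\[
\|c^n[f_*](T)-c[v](T)\|\le C\delta+C_v/m.
\]
So $f_*\in\mathcal U_{v,i}$ if $\delta$ is small and $m$ is large. With these fixed, the distance from $f$ to $f_*$ is at most $2\delta^{-2}C_\delta|F|/|G|$, which can be made arbitrarily small.

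By Baire's theorem, some $f\in\bigcap_{v,i}\mathcal U_{v,i}$ has $\int_0^1f\,dt/t\le\varepsilon/\max\|\varphi\|$. This $f$ has a Lebesgue point at $0$, and $\|c[f](T)\|\le\varepsilon$ for all $T$. For each $v$, almost every $T$ lies in infinitely many of the sets $\Gamma_{v,i}(f)$. Hence, for almost every $T$, all the states $c[v](T)$ with $v\in\mathcal V$ are cluster points. They are dense in $\cK$, since $\mathcal V$ is weak-$*$ dense among functions with values in $[0,1]$. Conversely, $c^n[f](T)$ is within $O(1/n)$ of the point of $\cK$ given by the step function $x\mapsto f(\lceil nx\rceil T/n)$.
\end{proof}

\begin{remark}
By (i), each individual input converges almost everywhere along some refinement sequence. By (ii), that sequence cannot be chosen before the input is known.
\end{remark}

\section{The regularity threshold}

We now show that very little regularity removes the divergence, and we determine how much is needed.

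\begin{theorem}[Regularity threshold]\label{thm:main}
Let $\cN$ be a regular refinement sequence, and let $W_\cN(\xi)=D(\log\xi)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:Z} holds, then $W_\cN$ is a convergence weight for $\cN$. Without \eqref{eq:Z}, the function $D(\exp((\log\xi)^{2/3}))$ is a convergence weight.
\item[(ii)] If $\cN$ is separable, every weight $W$ with $\liminf_{\xi\to\infty}W/W_\cN=0$ is a divergence weight.
\item[(iii)] Without separability, every weight $W$ with $\liminf_{\xi\to\infty}W(\log W_\cN)^2/W_\cN=0$ is a divergence weight.
\end{enumerate}
\end{theorem}

For $\cN=\{2^k\}$ we have $D(x)\asymp\log x$, so the theorem gives a dichotomy.

\begin{corollary}[Mesh halving]\label{cor:dyadic}
Let $\cN=\{2^k:k\ge0\}$. A weight $W$ is a divergence weight if
\[
\liminf_{\xi\to\infty}\frac{W(\xi)}{\log\log\xi}=0.
\]
If \eqref{eq:Z} holds, every other weight is a convergence weight. The weight $(\log\xi)^{2/3}$ is a convergence weight regardless of \eqref{eq:Z}.
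\end{corollary}

\subsection{Discretization errors are zeta sums}

As functions of $T$, both the exact and the computed state commute with dilations of the input. The error is therefore a Fourier multiplier in the variable $\log T$. Its size is controlled by
\[
Z_n(\tau)=1+\max_{0\le y\le\min\{n,\tau\}}\Big|\sum_{1\le l\le y}l^{-1/2-i\tau}\Big|,\qquad\tau\ge0.
\]

\begin{lemma}[Convergence criterion]\label{lem:conv}
Let $\Omega$ be a weight with $\Omega(\tau)\le C(1+\tau)^{1/4}$. If
\[
\sum_{n\in\cN}\frac{Z_n(\tau)^2}n\le C\,\Omega(\tau)\qquad\text{for all }\tau\ge0,
\]
then $W(\xi)=\Omega(\xi^4)$ is a convergence weight for $\cN$.
\end{lemma}

\begin{proof}
Let $f\in\cH_W$, with $f(0)=0$ as we may assume. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and let $h(u)=e^{u/2}(\chi f)(e^u)$. We first show that $h\in\cH_\Omega$.

The map $f\mapsto h$ is bounded on $L^2(\R)$ and on the Sobolev space $H^1(\R)$. Splitting $f$ at a frequency $R\ge1$ therefore gives
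\begin{equation}\label{eq:tail}
\int_{|\tau|>R^2}|\hat h|^2\le C\int_{|\xi|>R}|\hat f|^2+CR^{-2}\|f\|_{L^2}^2.
\end{equation}
Put $R_k=2^{2^k}$ and $d_k=\Omega(R_k^4)-\Omega(R_k^2)$ for $k\ge0$. By telescoping,
\[
\Omega(\tau)\le\Omega(4)+\sum_{k:\,R_k^2<\tau}d_k,\qquad\sum_{k:\,R_k<\xi}d_k\le\Omega(\xi^4).
\]
Also $d_k\le CR_k$. Multiplying \eqref{eq:tail} at $R=R_k$ by $d_k$ and summing gives $\|h\|_\Omega\le C\|f\|_W$.

Next let $\cE_n=c^n[\chi f]-c[\chi f]$, defined for all $T>0$. For $T\le1$ this is the error for $f$. With $z=\frac12-i\tau$, the Fourier transform of $u\mapsto e^{u/2}(\chi f)(xe^u)$ is $x^{-z}\hat h(\tau)$. So the transform of $e^{u/2}\cE_n(e^u)$ is $m_n\hat h$, where
\[
m_n(\tau)=\frac1n\sum_{l=1}^n\alpha_l^{(n)}(l/n)^{-z}-\int_0^1\varphi(x)x^{-z}\,dx.
\]
Let $\Delta(y)=\sum_{1\le l\le y}l^{-z}-y^{1-z}/(1-z)$. Lemma~\ref{lem:weights} and partial summation give, uniformly in $\tau$,
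\[
m_n(\tau)=n^{z-1}\Big(\varphi(1)\Delta(n)-\int_0^1\varphi'(x)\Delta(nx)\,dx\Big)+O(1/n).
\]
Put $\tau_*=\max\{1,|\tau|\}$. For $y\le\min\{n,\tau_*\}$ we have $|\Delta(y)|\le Z_n(|\tau|)+2$. For $y\ge\tau_*$ we have $\Delta(y)=\zeta(z)+O(y^{-1/2})$ by \cite[Theorem~4.11]{titchmarsh}, and hence $\Delta(y)=\Delta(\tau_*)+O(1)$. It follows that $\|m_n(\tau)\|\le Cn^{-1/2}Z_n(|\tau|)$. By Plancherel's theorem,
\[
\int_0^\infty\sum_{n\in\cN}\|\cE_n(T)\|^2\,dT
=\frac1{2\pi}\int_\R\sum_{n\in\cN}\|m_n(\tau)\|^2|\hat h(\tau)|^2\,d\tau\le C\|f\|_W^2.
\]
So the errors are square-summable along $\cN$ for almost every $T$.
\end{proof}

To use this criterion we need to know when the sums $S(y)=\sum_{1\le l\le y}l^{-i\tau}$ begin to cancel. Part (b) below is used only in Section~\ref{sec:poly}.

\begin{lemma}\label{lem:zeta}
Let $\tau\ge16$ and $2\le y\le\tau$.
\begin{enumerate}
\item[(a)] For every integer $k\ge0$, we have $|S(y)|\le C_k\,y\,(L/\log y)^k$ with $L=(\log\tau)^{2/3}$. Under \eqref{eq:Z}, this holds with $L=\log\log\tau$.
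\item[(b)] Under \eqref{eq:Z}, if $\theta<\sigma<1$ and $\gamma>\frac{1-\sigma}{1-\theta}$, then $|S(y)|\le Cy^\sigma\exp((\log\tau)^\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Vinogradov--Korobov estimate \cite[Theorem~2]{ford} gives
\[
\Big|\sum_{M<l\le M'}l^{-i\tau}\Big|\le CM\exp\Big(-\frac{(\log M)^3}{134(\log\tau)^2}\Big)
\qquad(1\le M\le\tau,\ M<M'\le2M).
\]
Bounding the terms with $l\le\sqrt y$ trivially and summing over dyadic blocks proves the first assertion of (a).

From now on assume \eqref{eq:Z}, and fix $0<\eta<1-\theta$. For $s=\sigma+it$ with $-1\le\sigma\le2$ and $t\ge2$, we have $\zeta'(s)/\zeta(s)=\sum_\rho(s-\rho)^{-1}+O(\log t)$, where the sum is over the $O(\log t)$ zeros with $|\operatorname{Im}\rho-t|\le1$ \cite[Theorems~9.2 and~9.6(A)]{titchmarsh}. Hence
\begin{equation}\label{eq:logder}
|\zeta'/\zeta|(\sigma+it)+|\log\zeta(\sigma+it)|\le C\log t\qquad(\sigma\ge1-\eta,\ t\ge2).
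\end{equation}
Let $\psi(x)=\sum_{d\le x}\Lambda(d)d^{-i\tau}$, where $\Lambda$ is the von Mangoldt function. For $3\le x\le\tau$ and $b=1+1/\log x$, the truncated Perron formula gives
\[
\psi(x)=-\frac1{2\pi i}\int_{b-i\tau/2}^{b+i\tau/2}\frac{\zeta'}{\zeta}(w+i\tau)\frac{x^w}w\,dw+O(\log^2\tau).
\]
Moving the segment to $\operatorname{Re}w=1-\eta$ crosses no pole. By \eqref{eq:logder},
\begin{equation}\label{eq:psi}
|\psi(x)|\le Cx^{1-\eta}\log^2\tau\qquad(1\le x\le\tau).
\end{equation}

We prove (a) with $L=\log\log\tau$ by induction on $k$. The case $k=0$ is trivial. Assume the bound for $k$, and let $Y=(\log\tau)^{(k+2)/\eta}$. For $y\le Y^2$ the bound for $k+1$ is trivial, because $\log Y=O(L)$. For $y>Y^2$, the identity $\log l=\sum_{d\mid l}\Lambda(d)$ gives
\[
S(y)\log y=\int_1^y\frac{S(x)}x\,dx+\sum_{d\le Y}\Lambda(d)d^{-i\tau}S(y/d)+\sum_{m\le y/Y}m^{-i\tau}\big(\psi(y/m)-\psi(Y)\big).
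\]
Splitting at $\sqrt y$ shows that the integral is $O(y(L/\log y)^k)$. In the first sum $y/d\ge\sqrt y$ and $\sum_{d\le Y}\Lambda(d)/d=O(L)$, so this sum is $O(yL(L/\log y)^k)$. By \eqref{eq:psi}, the last sum is bounded by
\[
C\log^2\tau\sum_{m\le y/Y}(y/m)^{1-\eta}\le CyY^{-\eta}\log^2\tau\le Cy(\log y)^{-k}.
\]
Since $L\ge1$, dividing by $\log y$ completes the induction.

For (b), choose $\eta$ and $\varepsilon>0$ so that $1-\eta<\sigma$ and $\gamma_0=(1+\varepsilon-\sigma)/(\eta+\varepsilon)<\gamma$. For $t\ge8$, the function
\[
w\mapsto e^{w^2}(\log t)^{(w-1-\varepsilon)/(\eta+\varepsilon)}\log\zeta(w+it)
\]
is uniformly bounded on the boundary of the rectangle $1-\eta\le\operatorname{Re}w\le1+\varepsilon$, $|\operatorname{Im}w|\le t/2$. This follows from absolute convergence on the right side and from \eqref{eq:logder} on the other sides. The maximum principle gives $|\log\zeta(\sigma'+it)|\le C(\log t)^{\gamma_0}$ for all $\sigma'\ge\sigma$. Now apply Perron's formula as above to $\zeta(w+i\tau)$, and move the segment to $\operatorname{Re}w=\sigma$. This yields $|S(y)|\le Cy^\sigma\exp(C(\log\tau)^{\gamma_0})\log\tau$, which implies (b).
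\end{proof}

\subsection{Divergent inputs of prescribed regularity}

For the converse, we keep track of the frequencies in the construction of Lemma~\ref{lem:trap}. For $\lambda,K>0$, a \emph{$(\lambda,K,H)$-configuration} for $\cN$ is a pair of finite nonempty sets $F,G$ of positive integers, with $\max G\le H$ and $|G|\ge K|F|$, such that each $r\in G$ has an $n\in\cN$ with
\[
|\{l\in\mathbb Z:n/4<l<n,\ lr/n\in F\}|\ge\lambda n.
\]

\begin{lemma}[Divergence criterion]\label{lem:div}
If the infimum of $W(H^2)/(\lambda^2K)$ over all configurations for $\cN$ is $0$, then $W$ is a divergence weight for $\cN$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the multiple of $(\sin(t/4)/t)^4$ with integral $1$. It is nonnegative, it has a finite first moment, and $\hat\kappa$ is supported in $[-1,1]$. Write $\kappa_R(t)=R\kappa(Rt)$.

Fix $i\ge2$. Given a configuration, take $g$ and $\Gamma_i$ from Lemma~\ref{lem:trap} with $\delta=2^{-i}$, and set
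\[
u_i=\frac i\lambda\,g,\qquad f_i=u_i*\kappa_{H^2}.
\]
By Lemma~\ref{lem:trap}(a),
\[
\|f_i\|_W\le C_i\Big(\frac{W(H^2)}{\lambda^2K}\Big)^{1/2},\qquad
\int_0^1u_i\,\frac{dt}t\le\frac{C_i}{\lambda K},\qquad
\|f_i-u_i\|_\infty\le\frac{C_i}{\lambda H}.
\]
Since $W\ge1$, $\lambda\le1$ and $K\le H$, we can choose the configuration so that all three bounds are at most $2^{-i}$.

Let $f=\sum_{i\ge2}f_i$, with $f=0$ on the null set where this nonnegative series diverges. Then $f\in\cH_W$. The series $\sum(f_i-u_i)$ is continuous, while $\sum u_i$ vanishes at $0$ and is integrable against $dt/t$ on $(0,1]$. So $f$ has a Lebesgue point at $0$.

By the Borel--Cantelli lemma, almost every $T$ lies in $\Gamma_i$ for all large $i$. We may also assume that no node $lT/n$ lies in the null set above. For such $T$ and $i$, Lemma~\ref{lem:trap}(b) gives an $n\in\cN$ with at least $\lambda n$ interior nodes at which $f\ge f_i\ge i/(2\lambda)$. By the last assertion of Lemma~\ref{lem:weights}, the first component of $c^n[f](T)$ is at least $i/4$.
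\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $L=L(\tau)$ be either function from Lemma~\ref{lem:zeta}(a). Apply partial summation, using $|S(y)|\le y$ for $y\le\max\{2,\sqrt n\}$ and Lemma~\ref{lem:zeta}(a) for larger $y$. This gives
\[
Z_n(\tau)\le C_k\sqrt n\,\min\{1,L/\log n\}^k\qquad(n\ge2).
\]
Choose $k$ with $4^k>C_0$. Grouping the $n$ with $2^jL<\log n\le2^{j+1}L$ and using regularity,
\[
\sum_{n\in\cN}\frac{Z_n(\tau)^2}n\le CD(e^L)+C\sum_{j\ge0}4^{-jk}D\big(e^{2^{j+1}L}\big)\le CD(e^L).
\]
So Lemma~\ref{lem:conv} applies with $\Omega(\tau)=D(e^{L(\tau)})$. Since $L(\xi^4)\le4L(\xi)$, regularity also gives $\Omega(\xi^4)\le C_0^2\Omega(\xi)$. Hence $\Omega$ itself is a convergence weight.

For (ii) and (iii), let $\xi$ be large, and put
\[
y=\big\lfloor(\tfrac12\log\xi)^{1/4}\big\rfloor,\qquad H=\exp(y^4),\qquad K=\lfloor D(y)/3\rfloor.
\]
Then $W(H^2)\le W(\xi)$. Since $y\le\log\xi\le y^8$, regularity gives $K\asymp W_\cN(\xi)$. Let $n_1,\dots,n_K$ be the $K$ largest members of $\cN\cap[1,y]$. Regularity implies $D(x)\le C(\log x)^\beta$ for some $\beta$, and $D(n_k)\ge K$. So every $n_k$ eventually exceeds any fixed power of $K$.

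Suppose that $\cP$ separates the $n_k$, and that each interval $(n_k/4,n_k)$ contains at least $\lambda n_k$ integers with no prime factor in $\cP$. Lemma~\ref{lem:box} with $U=\{1\}$ then gives a $(\lambda,K/3,H)$-configuration. Its ratio in Lemma~\ref{lem:div} is at most
\[
\frac{C\,W(\xi)}{\lambda^2\,W_\cN(\xi)}.
\]
It remains to choose $\cP$ and bound $\lambda$ from below.

(ii) Take a set $\cP$ that separates $\cN$ and has $\sum_{p\in\cP}1/p<\infty$. The integers with no prime factor in $\cP$ have natural density $\prod_{p\in\cP}(1-1/p)>0$. So $\lambda$ can be taken independent of $\xi$.

(iii) Any $K$ distinct integers can be separated by fewer than $K$ primes. To see this, add one prime at a time, each distinguishing two integers whose $\cP$-parts still agree. Take such a set $\cP$. By the fundamental lemma of the sieve \cite[Lemma~6.3]{ik}, there are absolute constants $c_1,C_1>0$ such that, for $n\ge K^{C_1}$, at least $c_1n/\log K$ integers in $(n/4,n)$ have no prime factor up to $K^2$. At most $n/K$ of them are divisible by a prime of $\cP$ exceeding $K^2$. So we can take $\lambda=c_1/(2\log K)$ for large $\xi$.
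\end{proof}

\begin{remark}
Even without \eqref{eq:Z}, mesh halving converges almost everywhere for every input in a Sobolev space $H^s$ with $s>0$. This includes inputs that are essentially unbounded on every interval, such as $\sum_k2^{-k}|t-q_k|^{-1/4}e^{-(t-q_k)^2}$, where $(q_k)$ enumerates the rationals.
\end{remark}

\begin{remark}
Faster refinement lowers the threshold. Under \eqref{eq:Z}, Theorem~\ref{thm:main} gives the exact thresholds $(\log\log\xi)^2$ for $\cN=\{2^j3^k\}$ and $\log\log\log\xi$ for $\cN=\{2^{2^k}\}$, as $\xi\to\infty$. For the tower $n_{k+1}=2^{n_k}$, the two weights in (i) are comparable, so the threshold is exact without \eqref{eq:Z}.
\end{remark}

\section{Polynomial refinement needs more regularity}\label{sec:poly}

For Riemann integrable inputs, convergence holds along all integers, and the choice of $\cN$ plays no role. For the inputs considered here, the full sequence behaves very differently from mesh halving.

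\begin{theorem}[Polynomial refinement]\label{thm:poly}
Let $a\ge1$ be an integer, let $\cN=\{k^a:k\ge1\}$, and let $W(\xi)=\exp((\log\xi)^\gamma)$ with $0<\gamma<1$.
\begin{enumerate}
\item[(i)] If $\gamma<\frac1{2a}$, then $W$ is a divergence weight.
\item[(ii)] If \eqref{eq:Z} holds and $\gamma>\frac1{2a(1-\theta)}$, then $W$ is a convergence weight.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $y$ be large, and let $d\asymp y/\log y$ be the number of primes up to $y$. Put
\[
k=\Big\lfloor\frac d{4y^{1-1/(2a)}}\Big\rfloor\asymp\frac{y^{1/(2a)}}{\log y},\qquad
J=\lceil k\log_2y\rceil,\qquad
\ell=\Big(\frac d{2k}\Big)^k\ge2^ky^{k(1-1/(2a))}.
\]
Let $\cB$ be the set of products of $\lfloor d/2\rfloor$ distinct primes up to $y$. Let $F$ be the set of products of $\lfloor d/2\rfloor+k$ such primes, so that $|F|\le|\cB|$.

For each $b\in\cB$, there are $\binom{\lceil d/2\rceil}k\ge\ell$ integers $l\in[2,y^k]$ with $lb\in F$. At least $\ell/J$ of them lie in one interval $(M/2,M]$ with $M\in\{2,4,\dots,2^J\}$. One value of $M$ serves for all $b$ in a subset $\cB'$ with $|\cB'|\ge|\cB|/J$. It satisfies $y^a<\ell/J\le M\le2y^k$. Set
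\[
G=\{p^ab:b\in\cB',\ p\text{ prime},\ M<p^a\le2M\}.
\]
These products are distinct because $p>y$. By the prime number theorem, $|G|\ge K|F|$ with $K=c_aM^{1/a}/J^2$ for a constant $c_a>0$. Since $\prod_{p\le y}p\le4^y$, we have $\max G\le4y^k4^y\le H:=e^{2y}$.

For $r=p^ab$, take $n=p^a$. Then $lr/n=lb$ and $(M/2,M]\subset(n/4,n)$. So $F,G$ form a $(\lambda,K,H)$-configuration with $\lambda=\ell/(2MJ)$. For large $y$,
\[
\lambda^2K=\frac{c_a\ell^2}{4J^4M^{2-1/a}}\ge\frac{c_a4^k}{16J^4}\ge2^k.
\]
On the other hand, $\log W(H^2)=(4y)^\gamma=o(k)$. Lemma~\ref{lem:div} applies.

(ii) Choose $\gamma_1<\gamma$ and $\sigma$ with $\frac1{2a}<1-\sigma<\gamma_1(1-\theta)$. Then $\sigma>\theta\ge1/2$. Lemma~\ref{lem:zeta}(b) and partial summation give
\[
Z_n(\tau)\le Cn^{\sigma-1/2}\exp((\log\tau)^{\gamma_1}).
\]
Since $\sum_kk^{-2a(1-\sigma)}<\infty$, Lemma~\ref{lem:conv} applies with $\Omega(\tau)=\exp(2(\log\tau)^{\gamma_1})$. Finally, $\Omega(\xi^4)\le CW(\xi)$.
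\end{proof}

\begin{remark}
With $\theta=7/8$ and $a\ge5$, the critical value of $\gamma$ lies between $1/(2a)$ and $4/a$. For $a=1$, part (i) shows that no power of $\log\xi$ suffices along the full sequence. Together with Corollary~\ref{cor:dyadic}, it gives, without \eqref{eq:Z}, an input whose computed state at almost every $T$ converges to the exact state along $n=2^k$ but is unbounded along $n=1,2,3,\dots$.
\end{remark}

\section{Conclusion}

We studied the LegS discretizations for inputs that are Lebesgue integrable but need not be Riemann integrable. Theorem~\ref{thm:sweep} shows that they always converge in mean, and that they can fail at almost every terminal time along any prescribed refinement sequence. Theorem~\ref{thm:main} identifies the regularity that prevents this failure. Given \eqref{eq:Z}, the threshold is exact for all regular separable sequences, and it equals $\log\log\xi$ for mesh halving. We have not determined the critical exponent in Theorem~\ref{thm:poly}, and for the full sequence we have proved only the lower bound.

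\begin{thebibliography}{99}

\bibitem{akcoglu} M.~Akcoglu, A.~Bellow, R.~L.~Jones, V.~Losert, K.~Reinhold-Larsson, and M.~Wierdl. The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters. \emph{Ergodic Theory Dynam. Systems}, 16, 1996.

\bibitem{berkes} I.~Berkes and M.~Weber. On series $\sum c_kf(kx)$ and Khinchin's conjecture. \emph{Israel J. Math.}, 201, 2014.

\bibitem{deljunco} A.~del Junco and J.~Rosenblatt. Counterexamples in ergodic theory and number theory. \emph{Math. Ann.}, 245, 1979.

\bibitem{ford} K.~Ford. Vinogradov's integral and bounds for the Riemann zeta function. \emph{Proc. London Math. Soc.}, 85:565--633, 2002.

\bibitem{gs} A.~Granville and K.~Soundararajan. Large character sums. \emph{J. Amer. Math. Soc.}, 14, 2001.

\bibitem{hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra, and C.~R\'e. HiPPO: Recurrent memory with optimal polynomial projections. \emph{NeurIPS}, 2020.

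\bibitem{s4} A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. \emph{ICLR}, 2022.

\bibitem{ik} H.~Iwaniec and E.~Kowalski. \emph{Analytic Number Theory}. American Mathematical Society, 2004.

\bibitem{jessen} B.~Jessen. On the approximation of Lebesgue integrals by Riemann sums. \emph{Ann. of Math.}, 35:248--251, 1934.

\bibitem{koksma} J.~F.~Koksma. Estimations de fonctions \`a l'aide d'int\'egrales de Lebesgue. \emph{Bull. Soc. Math. Belg.}, 6, 1953.

\bibitem{marstrand} J.~M.~Marstrand. On Khinchin's conjecture about strong uniform distribution. \emph{Proc. London Math. Soc.}, 21, 1970.

\bibitem{openai} OpenAI. The quasi-Riemann hypothesis: A zero-free half-plane $\Re s>7/8$. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{park} J.~R.~Park, J.~J.~Suh, Y.~Hong, and E.~K.~Ryu. Numerical analysis of HiPPO-LegS ODE for deep state space models. arXiv:2412.08595, 2024.

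\bibitem{quas} A.~Quas and M.~Wierdl. Rates of divergence of non-conventional ergodic averages. arXiv:math/0409001, 2004.

\bibitem{rudin} W.~Rudin. An arithmetic property of Riemann sums. \emph{Proc. Amer. Math. Soc.}, 15:321--324, 1964.

\bibitem{stein} E.~M.~Stein. On limits of sequences of operators. \emph{Ann. of Math.}, 74, 1961.

\bibitem{titchmarsh} E.~C.~Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Second edition, Oxford University Press, 1986.

\bibitem{yu} A.~Yu, D.~Lyu, and N.~B.~Erichson. Continuity laws for sequential models. arXiv:2605.08539, 2026.

\bibitem{zhou} B.~Zhou, R.~Gao, and Z.-Y.~Li. Discrete history operators: Exact state-space realization for sequence memory. arXiv:2611.07396, 2026.

\end{thebibliography}

\end{document}
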